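# Curve Strategies Can Fail for Two Collaborating Insurance Companies: Inverted Barriers under Unequal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted dividend problem of Albrecher, Azcue and Muler for two compound Poisson insurers that cover each other's deficits. We assume that the weights are positive and unequal, and that the premium rate of the company with the smaller weight exceeds the joint expected claim rate. The claims satisfy a light-tail condition, which holds for all phase-type distributions, and the discount rate $\delta$ is small. We prove that no curve strategy is then optimal: each one loses, at some initial surplus, at least a constant independent of $\delta$. On a large region of the state space, we show that every dividend of the company with the larger weight leaves it with a bounded surplus. This forces lump-sum payments between claims, although there are no transaction costs. For exponential claims, that company follows an *inverted barrier* on this region: it pays out everything when its surplus is below a threshold, and nothing when it is above. We also determine the optimal value up to a bounded error when the other company is well capitalized.

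## 1 Introduction

In de Finetti's problem [10], an insurer chooses its dividends so as to maximize their expected discounted sum until ruin. For one company with compound Poisson claims the solution is well understood. A band strategy is always optimal (Gerber [11], Azcue and Muler [3]). A single barrier suffices for exponential claims [11] and, more generally, for claims with a log-convex tail (Loeffen and Renaud [16]). Under a barrier strategy the company pays when its surplus is large. Under any band strategy, lump sums are paid only at the start or directly after a claim.

Much less is known for several companies. Albrecher, Azcue and Muler [1] considered two insurers that cover each other's deficits whenever they can, and maximized a weighted sum of their dividends. They characterized the value function and proposed *curve strategies* as the two-dimensional counterpart of barriers. They asked whether these are optimal, and verified this numerically in a symmetric, equally weighted example with exponential claims. Ruin probabilities under a similar agreement are studied in [14], diffusion models of collaboration in [7, 12, 13], and dividend problems with shared claims in [6, 18]. Closest to our topic, Azcue and Muler [5] found numerically that the non-action region can be disconnected for exponential claims, in a different model with an option to merge.

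In this paper we answer the question of [1] in the negative. Suppose that Company One has the larger weight, that Company Two can afford the claims of both companies on average, that the claims are light-tailed, and that $\delta$ is small. The precise assumptions are A.1 and A.2 below. We prove the following.

- No curve strategy is optimal, and the largest loss of a curve strategy over initial surpluses is bounded away from zero as $\delta\to0$ (Theorem 15).
- On a region $\Omega$, every dividend of Company One leaves it with a bounded surplus, and there are surplus levels of Company Two at which Company One pays if it is poor but not if it is rich (Theorem 12). Lump sums of order $\ln(1/\delta)$ are paid between claims. Started from its optimal resting point, the surplus is unlikely to leave $\Omega$ on the time scale $1/\delta$.
- For exponential claims, Company One follows an inverted barrier on $\Omega$ (Theorem 18). So Gerber's theorem for exponential claims does not carry over to curve strategies, even for identical companies with weights arbitrarily close to $1/2$.

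We also obtain the value up to $O(1)$ when Company Two holds enough capital (Theorem 11). The value is of order $1/\delta$, so the loss that we prove is small in relative terms. We make no claim about equal weights, and the example in [1] is not contradicted.

The mechanism is simple. When Company One holds no surplus, its claims are paid with money that the shareholder values less. This is a form of tunneling in the sense of [15]. Each unit kept in Company One reduces this gain, but later units reduce it less, so the cost of holding surplus is concave. Non-convex costs are known to produce repelling boundaries in singular control of diffusions, see De Angelis, Ferrari and Moriarty [8, 9]. Here the non-convexity comes from the agreement itself, and it competes with the diminishing protection against ruin that additional capital provides. The main step, Proposition 8, shows that the marginal protection decays more slowly than the marginal cost.

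The paper proceeds as follows. Section 2 presents the model, and Section 3 reduces it to a deterministic problem between claims. Sections 4 and 5 estimate the value function and its derivatives. Section 6 describes the optimal strategies, Section 7 treats curve strategies, and Section 8 deals with exponential claims.

## 2 Model

Company One and Company Two collect premiums at rates $p_1,p_2$. Their claims form independent compound Poisson processes with intensities $\lambda_1,\lambda_2>0$, generic claim sizes $U^{(1)},U^{(2)}$ and distributions $F^1,F^2$. We write $z=(x,y)\in\mathbf R_+^2$ for the two surpluses and always put $s=x+y$. A claim of Company $i$ of size $\alpha\le s$ moves $z$ to $\pi_i(z,\alpha)$, where
$$\pi_1(z,\alpha)=\big((x-\alpha)^+,\,y-(\alpha-x)^+\big),\qquad \pi_2(z,\alpha)=\big(x-(\alpha-y)^+,\,(y-\alpha)^+\big).$$
A claim $\alpha>s$ ruins Company $i$, at a time denoted by $\bar\tau$. The other company, $j$, keeps its surplus $Z^j_{\bar\tau}$ and continues alone, with optimal stand-alone value function $V_j^0$.

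A strategy $\bar L=(L^1,L^2)$ is admissible if it is non-decreasing, left-continuous and predictable, and no company pays more than its current surplus. Given weights $\mathbf a=(a_1,a_2)$ with $a_1+a_2=1$, let
$$V_{\bar L}(z)=E_z\Big[\int_0^{\bar\tau}e^{-\delta t}\,\mathbf a\cdot d\bar L_t+e^{-\delta\bar\tau}a_jV_j^0(Z^j_{\bar\tau})\Big],\qquad V=\sup_{\bar L}V_{\bar L}.$$

Put $\mathbf p=(p_1,p_2)$, $P=p_1+p_2$, $\lambda=\lambda_1+\lambda_2$ and $q=\lambda+\delta$. Let $m_i=\lambda_iEU^{(i)}$, $m=m_1+m_2$ and $\Pi=\lambda_1F^1+\lambda_2F^2$. Tails are denoted by $\bar F^i$ and $\bar\Pi$. We assume throughout:

**A.1.** $a_1>a_2>0$, $p_1>m_1$ and $\nu:=p_2-m>0$.

**A.2.** There is $R>0$ with $\int(e^{R\alpha}-1)\Pi(d\alpha)=PR$. Each $F^i$ has a positive continuous density $f_i$ on $(0,\infty)$, with $f_i(\alpha)\le Ce^{-r'\alpha}$ for some $r'>R$. The moment generating function of $U^{(1)}$ tends to infinity at its abscissa of convergence.

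Given positive safety loadings, the condition $\nu>0$ holds whenever the portfolio of Company One is small enough. Assumption A.2 holds for all phase-type distributions.

Fix $r\in(R,r')$, and let $R_0\in(0,R)$ solve $\int(e^{R_0\alpha}-1)\Pi(d\alpha)=p_2R_0$. Define
$$b=\frac{\ln(1/\delta)}{R},\qquad B=b+\frac{\ln(1/\delta)}{R_0},\qquad \rho=a_1p_1+a_2\nu .$$
Here $\rho$ is the weighted profit rate when Company Two pays all claims.

The letters $c,C$ denote positive constants that do not depend on $\delta$ and may change from line to line. Terms $o(1)$ tend to zero uniformly as $\delta\to0$. **Every statement below is made under A.1 and A.2 and for sufficiently small $\delta$**, where the threshold may depend on constants fixed earlier.

By [1, Lemmas 2–4], the function $V(z)-\mathbf a\cdot z$ takes values in $[0,\mathbf a\cdot\mathbf p/\delta]$, is non-decreasing in each variable and is locally Lipschitz, and $V$ satisfies the dynamic programming principle. We also use two standard facts from [4]. First, $0\le (V_i^0)'\le(\lambda_i+\delta)V_i^0/p_i$ almost everywhere. Second, $V_i^0$ lies below every non-negative affine supersolution of its Hamilton–Jacobi–Bellman equation.

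## 3 The Problem Between Two Claims

Until the next claim, a strategy is deterministic. A *path from $z$* is a function
$$z_t=(x_t,y_t)=z+\mathbf pt-L_t\in\mathbf R^2_+,$$
where $L$ is non-decreasing and right-continuous with $L_{0-}=0$. Thus $z_t$ is the surplus after any dividend at time $t$. We say that Company $i$ *pays at $t$* if $L^i_{t'}>L^i_{t-}$ for all $t'>t$. As in [1], let
$$\mathcal If(z)=\sum_i\lambda_i\int_0^sf(\pi_i(z,\alpha))\,dF^i(\alpha),\qquad U(z)=\lambda_1a_2V_2^0(y)\bar F^1(s)+\lambda_2a_1V_1^0(x)\bar F^2(s).$$

We work with the loss $\Lambda(z)=\mathbf a\cdot z+\rho/\delta-V(z)$. Its running cost is
$$\ell_0(z)=\delta\,\mathbf a\cdot z+k(x)+\tilde k(z)+\mathcal R(z),$$
where
$$k(x)=(a_1-a_2)\lambda_1E\big(U^{(1)}\wedge x\big),\qquad \tilde k(z)=(a_1-a_2)\lambda_2E\big((U^{(2)}-y)^+\wedge x\big),$$
$$\mathcal R(z)=\frac\rho\delta\,\bar\Pi(s)-U(z)-a_2\int_s^\infty\bar\Pi(\alpha)\,d\alpha .$$
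The function $k$ is the concave holding cost mentioned in the introduction.

**Lemma 1.** *We have*
$$\Lambda(z)=\min_{\text{paths from }z}\int_0^\infty e^{-qt}(\mathcal I\Lambda+\ell_0)(z_t)\,dt .\tag{1}$$
*Optimal strategies exist. A strategy is optimal if and only if it almost surely follows a minimizing path from time zero and after each claim before $\bar\tau$. For every strategy, $V(z)-V_{\bar L}(z)$ is at least the* excess *of its first path, that is, the cost of this path in (1) minus the minimum.*

*Proof.* Dynamic programming at the first claim gives
$$V(z)=\sup\Big\{\int_{[0,\infty)}e^{-qt}\mathbf a\cdot dL_t+\int_0^\infty e^{-qt}(\mathcal IV+U)(z_t)\,dt\Big\}.$$
The first integral equals $\mathbf a\cdot z+\int_0^\infty e^{-qt}(\mathbf a\cdot\mathbf p-q\,\mathbf a\cdot z_t)\,dt$. Moreover,
$$\lambda\,\mathbf a\cdot z-\mathcal I(\mathbf a\cdot z)=a_2\int(\alpha\wedge s)\Pi(d\alpha)+k(x)+\tilde k(z).$$
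This gives (1) with an infimum. The integrand is continuous with linear growth, and $0\le L_t\le z+\mathbf pt$. Hence Helly's theorem gives a minimizer, and the measurable maximum theorem lets us choose it measurably in $z$.

Let $\tau_n$ be the claim times, with $\tau_0=0$, and let $\mathcal E_n\ge0$ be the excess of the path chosen at $\tau_n$. Since $V$ grows linearly, telescoping yields
$$V(z)-V_{\bar L}(z)=E\sum_{n\ge0} e^{-\delta\tau_n}1_{\{\tau_n<\bar\tau\}}\mathcal E_n .$$
The remaining assertions follow. □

We call minimizing paths *optimal*.

**Lemma 2.** *We have $c\,\bar\Pi(s)/\delta-\delta^2\le\mathcal R(z)\le\rho\,\bar\Pi(s)/\delta$. Consequently $\ell_0\ge0$ and $\Lambda\ge0$.*

*Proof.* For $n>0$ we have $E(U^{(i)}\wedge x)+n\bar F^i(x)\ge E(U^{(i)}\wedge n)$. So $x+n$ is a supersolution for Company $i$ alone as soon as $\delta n\ge p_i-\lambda_iE(U^{(i)}\wedge n)$. Hence
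$$V_i^0(x)\le x+(p_i-m_i+o(1))/\delta .$$
By A.1, $\rho>a_i(p_i-m_i)$ for both $i$. Therefore $\mathcal R\ge c\bar\Pi(s)/\delta-\int_s^\infty\alpha\,\Pi(d\alpha)$. The last integral is at most $\delta^{-1/2}\bar\Pi(s)+\delta^2$, which proves the lower bound. The upper bound is clear.

Next, $\ell_0\ge\delta a_2s+c\bar\Pi(s)/\delta-\delta^2\ge0$. Then (1) gives $\inf\Lambda\ge(\lambda/q)\min(\inf\Lambda,0)$, so $\Lambda\ge0$. □

Now put
$$\eta=\delta\inf\Lambda,\qquad J=\Lambda-\frac\eta\delta,\qquad \ell=\ell_0-\eta-\frac\eta\delta\,\bar\Pi(s),\qquad\Gamma=\mathcal IJ+\ell .$$
The function $J$ is non-increasing in each variable, and $0\le J\le C/\delta$. With the same optimal paths as in (1),
$$J(z)=\min_{\text{paths from }z}\int_0^\infty e^{-qt}\,\Gamma(z_t)\,dt.\tag{2}$$

**Lemma 3.** *(a) We have $\Gamma\ge qJ$, and $\Gamma$ has a zero.*

*(b) Along an optimal path, for all $T\ge0$,*
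$$J(z)=\int_0^Te^{-qt}\Gamma(z_t)\,dt+e^{-qT}J(z_T).\tag{3}$$
*In particular, $J(z_t)$ is non-increasing, and lump sums do not change it.*

*(c) On an optimal path, Company $i$ does not pay at $t$ if $\Gamma$ is strictly decreasing in the $i$-th variable near $z_t$. If $i=2$ and the path stays on the axis $x=0$ from time $t$ on, strict decrease along the axis suffices.*

*Proof.* A constant path gives $\Gamma\ge qJ$. Since $\Gamma\to\infty$ at infinity, it has a minimum, and (2) shows that $\min\Gamma\le q\inf J=0$. This proves (a). Part (b) follows from the principle of optimality and (a).

For (c), suppose that Company $i$ pays at $t$. On a short interval starting at $t$, add $\min(h,L^i_{t'}-L^i_{t-})$ to the $i$-th coordinate of $z_{t'}$, where $h>0$ is small. This only postpones dividends, and it strictly lowers the cost. □

We need the following maximum principle. Write $\mathcal A\phi=\mathbf p\cdot\nabla\phi-q\phi+\mathcal I\phi$.

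**Lemma 4.** *Let $g$ be Borel, locally bounded and bounded above, with $g\le0$ outside a relatively open set $O$. Suppose that from each $z\in O$ there is a path with*
$$g(z)\le\int_0^Te^{-qt}\,\mathcal Ig(z_t)\,dt+e^{-qT}g(z_T)$$
*for all finite $T$ up to and including its exit time from $O$. Then $g\le0$.*

*In particular, let $\phi$ be bounded, Lipschitz, non-increasing in each variable and $C^1$ on $O$. If $\phi\le J$ outside $O$ and $\mathcal A\phi+\ell\ge0$ on $O$, then $\phi\le J$.*

*Proof.* With $M=\sup g^+$, the hypothesis gives $M\le\lambda M/q$, so $M=0$. For the second assertion, dividends can only increase $\phi$. So up to the exit time,
$$\phi(z)\le\int_0^Te^{-qt}(\mathcal I\phi-\mathcal A\phi)(z_t)\,dt+e^{-qT}\phi(z_T).\tag{4}$$
Subtract (3) and take $g=\phi-J$. □

## 4 Bounds on the Optimal Value Function

We compare $J$ with the functions
$$\Phi(z)=1+(b-y)^++e^{-R(s-b)},\qquad\Psi(y)=e^{-R_0(y-b)}+e^{-R(y-b)} .$$

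Two auxiliary functions are needed. Let $\chi(s)=e^{-R(s-b)}-1+R(s-b)$ for $s\le b$, and $\chi(s)=0$ for $s>b$. This function is $C^1$ and non-increasing on $\mathbf R$, with $0\le\chi\le e^{-R(s-b)}$, and
$$P\chi'(s)+\int\big(\chi(s-\alpha)-\chi(s)\big)\Pi(d\alpha)\ \begin{cases}=R(P-m),&s\le b,\\ \in[0,Ce^{-R(s-b)}],&s>b.\end{cases}\tag{5}$$

Let $Y^0$ be the free process with premium rate $p_2$ that pays all claims. It has drift $\nu>0$ and generator
$$\mathcal A_0f(y)=p_2f'(y)+\int\big(f(y-\alpha)-f(y)\big)\Pi(d\alpha).$$
Put $w(y)=1\wedge e^{-R(y-b)}$ and $\omega(y)=E_y\int_0^\infty w(Y_t^0)\,dt$. By Lundberg's inequality [2], the expected time that $Y^0$ spends in $[n,n+1]$ is at most $C(1\wedge e^{-R_0(y-n)})$. Summing over $n$ gives
$$0\le\omega(y)\le C\min\{e^{-R_0(y-b)},\,1+(b-y)^+\}.$$
The function $\omega$ is non-increasing. Conditioning on the first claim shows that it is $C^1$ with $\mathcal A_0\omega=-w$.

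**Lemma 5.** *For every $\hat y\ge B$ and $y\le\hat y$,*
$$\Lambda(z)\le C\min(\Phi,\Psi)+a_2\hat y+C,\tag{6}$$
$$J(z)\le C\min(\Phi,\Psi)+(\delta a_2\hat y+C\delta-\eta)^+\,\frac{\hat y-y}{\nu}+J(0,\hat y).\tag{7}$$

*Proof.* Let Company Two use the barrier $\hat y$. Let Company One use the barrier $b$ while $y<b$, and the barrier $0$ while $y\ge b$. Denote by $\mathcal G$ the generator of the resulting process, killed at $\bar\tau$. On the states that it visits,
$$\ell_0\le\delta a_2\hat y+Cw(y)+\rho\,\bar\Pi(s)/\delta .$$

All dividends leave $s\ge b$, so they do not affect $\chi$. By (5) and $\chi(0)\ge1/(2\delta)$,
$$\mathcal G\chi\le Cw-\bar\Pi(s)/(2\delta).$$
A claim $\alpha$ lowers $y$ by at most $\alpha$, so $\mathcal G\omega\le-w$ for $y<\hat y$. At $y=\hat y$ we have $w\le\delta$ and $\mathcal G\omega\le\int\omega(\hat y-\alpha)\Pi(d\alpha)\le C\delta$. Thus, for a large constant $A$, the function $\bar\phi=2\rho\chi+A\omega$ satisfies
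$$0\le\bar\phi\le C\min(\Phi,\Psi),\qquad\mathcal G\bar\phi+\ell_0\le\delta a_2\hat y+C\delta .$$

By (1), the process $e^{-\delta t}\Lambda(Z_t)1_{\{t<\bar\tau\}}+\int_0^{t\wedge\bar\tau}e^{-\delta v}\ell_0(Z_v)\,dv$ is a submartingale, where $Z$ is the controlled surplus. Dynkin's formula for $\bar\phi$ and the limit $t\to\infty$ give (6).

The same argument applies to $J$, with $\ell\le\ell_0-\eta$. Stop when the surplus reaches $(0,\hat y)$ or ruin occurs. By comparison with $Y^0$, this takes expected time at most $(\hat y-y)/\nu$. This gives (7). □

**Proposition 6.** *(a) We have $0\le\eta\le\delta(a_2B+C)$, and every zero of $\Gamma$ has $y\le B+C$.*

*(b) $J(z)\le C\Psi(y)+o(1)$.*

*(c) $c\,\Phi\le J+1\le C\,\Phi$.*

*(d) For every $N\ge0$ there is $c_N>0$ such that $J\ge c_N$ on $\{y\le b+N\}$.*

*Proof.* Taking $\hat y=B$ and $z=(0,B)$ in (6) gives the bound on $\eta$. By Lemma 2,
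$$\ell(z)\ge\delta a_2y+k(x)+c\,\bar\Pi(s)/\delta-\eta-\delta^2,\qquad\text{where }\eta=O(\delta b).\tag{8}$$
A zero $z^*=(x^*,y^*)$ of $\Gamma$ has $\ell(z^*)\le0$. Hence $y^*\le B+C$ and $x^*\le C\delta b$. This proves (a).

By monotonicity, $J(x^*,2B)=0$. By (6), $\Gamma(x,2B)\le Cb$ for $x\le1$. The path that moves horizontally from $(0,2B)$ to $(x^*,2B)$ therefore shows that $J(0,2B)\le C\delta b^2$. Now (7) with $\hat y=2B$ gives (b) and the upper bound in (c).

For the lower bound, let $\chi_1=\chi+e^{-rs}/\delta$ and $c_r=\int(e^{r\alpha}-1)\Pi(d\alpha)-Pr>0$. By (5),
$$\mathcal A\chi_1\ge\big(R(P-m)-e^{-Rs}\big)1_{\{s\le b\}}+\frac{e^{-rs}}\delta\Big(c_r-\delta-2\int_s^\infty e^{r\alpha}\Pi(d\alpha)\Big).$$
So there is a constant $s_0$ such that $\mathcal A\chi_1\ge c1_{\{s\le b\}}$ for $s\ge s_0$, and $\mathcal A\chi_1\ge-C/\delta$ for $s<s_0$. By (8), for a small constant $\epsilon_1\in(0,1)$,
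$$\epsilon_1\mathcal A\chi_1+\ell\ge c1_{\{s\le b\}}+k(x)+c\,\bar\Pi(s)/\delta-o(1).$$
On $O=\{y<b-1\}$ we have $s\le b$ or $x\ge1$. There we also have $\mathcal A(b-y)^+\ge-p_2-\delta b-b\bar\Pi(s)$. Hence, for a small constant $\epsilon_2\in(0,1)$, the function
$$\phi=\epsilon_1\chi_1+\epsilon_2(b-y)^+-2e^R-1$$
satisfies $\mathcal A\phi+\ell\ge0$ on $O$. It is non-positive outside $O$. Lemma 4 gives $\phi\le J$, which together with $J\ge0$ completes (c).

By (c), $J\ge1$ for $y\le b-C$, so $\Gamma\ge q$ there. From any other point with $y\le b+N+p_2$, a claim of Company Two leads into that set with probability bounded away from zero. Since $\ell\ge-o(1)$, it follows that $\Gamma\ge c_N$ on $\{y\le b+N+p_2\}$. Integrating over $0\le t\le1$ in (2) gives (d). □

## 5 Marginal Value of Surplus

Let $\mathbf e_1,\mathbf e_2$ be the unit vectors, and define
$$D_if(z)=\liminf_{h\downarrow0}\frac{f(z)-f(z+h\mathbf e_i)}h,\qquad u_i=D_iJ\ge0 .$$
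Where $V$ is differentiable, $u_1=V_x-a_1$ and $u_2=V_y-a_2$.

When Company $i$ is bailed out, a marginal unit of its surplus passes to its partner. Accordingly, let $\mathcal I_iu$ be the integral $\mathcal Iu_i$ with $u_i$ replaced by $u_{3-i}$ on those claims of Company $i$ that exceed its own surplus. Put $\operatorname{err}(z)=C(\delta+e^{-rs}/\delta)$.

**Lemma 7.** *At every point,*
$$D_1\Gamma\ge\mathcal I_1u-k'(x)-\operatorname{err},\qquad D_2\Gamma\ge\mathcal I_2u-\operatorname{err}.\tag{9}$$
*Almost everywhere on each horizontal line and each vertical line, respectively,*
$$-\Gamma_x\le\mathcal I_1u-k'(x)+\operatorname{err},\qquad-\Gamma_y\le\mathcal I_2u+\lambda_2+\operatorname{err}.\tag{10}$$
*Along an optimal path,*
$$u_i(z)\ge\int_0^Te^{-qt}D_i\Gamma(z_t)\,dt+e^{-qT}u_i(z_T).\tag{11}$$
*Finally, for $x\le b$ and $y\le2B$,*
$$\Gamma(z)+\mathcal I_1u(z)+\mathcal I_2u(z)\le C(\Psi(y)+x)+o(1).\tag{12}$$

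*Proof.* Differentiate $\Gamma=\mathcal IJ+\ell$, using Fatou's lemma for (9), and Fubini's theorem with dominated convergence for (10). The moving upper limit in $\mathcal I$ contributes at most $\sum_j\lambda_jf_j(s)J(0,0)\le\operatorname{err}$. By A.2 and the bounds on $V_j^0$ and its derivative, the derivatives of $\delta\,\mathbf a\cdot z$, $\mathcal R$ and $\eta\bar\Pi/\delta$ are bounded by $\operatorname{err}$. So is $\tilde k_x$, while $-\lambda_2\le\tilde k_y\le0$. This proves (9) and (10).

For (11), use the path $z_t+h\mathbf e_i$ from $z+h\mathbf e_i$ up to time $T$, compare with (3), and apply Fatou's lemma.

The bound on $\Gamma$ in (12) follows from Proposition 6(b), Lemma 2 and $\mathcal I\Psi\le C\Psi$. A path that raises only the $i$-th coordinate shows that $u_i\le\Gamma/p_i$. This gives the rest of (12). □

The next result is the central estimate. Its point is that the exponent $\gamma$ satisfies $Ee^{\gamma U^{(1)}}<\infty$, so that the marginal holding cost obeys
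$$k'(x)=(a_1-a_2)\lambda_1\bar F^1(x)=o(e^{-\gamma x})\qquad\text{as }x\to\infty.\tag{13}$$

**Proposition 8.** *There are constants $\kappa_1,\gamma>0$, with $Ee^{\gamma U^{(1)}}<\infty$, such that*
$$u:=\min(u_1,u_2)\ge c\,e^{R(b-y)-\gamma x}\qquad\text{for }x\le\kappa_1b,\quad b/4\le y\le b-C.$$

*Proof. Step 1: a subsolution for large $x$.* Let $c_1=\frac{\lambda_2}2\int_0^1\alpha^2\,dF^2(\alpha)$. By A.2 we can choose $\gamma$ with $Ee^{\gamma U^{(1)}}<\infty$, and then $K_0\ge1$, such that
$$\lambda_1\int_0^{K_0}e^{\gamma\alpha}\,dF^1(\alpha)-p_1\gamma-\lambda-1\ge\frac{2p_2^2}{c_1}.$$
For $y_0\ge1$, put
$$\psi(y)=\frac{t^2}{1+t^2}\quad\text{with }t=(y_0-y)^+,\qquad\phi_1(z)=e^{-\gamma x}\psi(y).$$
The function $\phi_1$ is $C^1$ and non-increasing in each variable, and $|\psi'|\le2\sqrt\psi$. If $y\le y_0$, then $\psi\ge\alpha^2/2$ after a claim $\alpha\le1$ of Company Two. Hence, for $x\ge K_0$ and $y\le y_0$,
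$$\mathcal A\phi_1\ge e^{-\gamma x}\Big(\frac{2p_2^2}{c_1}\psi-2p_2\sqrt\psi+c_1\Big)\ge\frac{c_1}2e^{-\gamma x}.\tag{14}$$

*Step 2: bounded $x$.* Let $x\le K_0+p_1$ and $y\le b-C$. By Proposition 6(c), $J$ lies between two constant multiples of $e^{R(b-y)}$ there. So there is a constant $n>1$ with
$$J(x,y-n)-J(x,y-1)\ge e^{R(b-y)}\qquad\text{whenever also }y\ge n.$$
Now
$$\mathcal I_1u\ge\lambda_1\int_1^nu_2(0,y-\alpha)f_1(x+\alpha)\,d\alpha,\qquad\mathcal I_2u\ge\lambda_2\int_1^nu_2(x,y-\alpha)f_2(\alpha)\,d\alpha .$$
The densities are bounded below on these ranges, so both expressions are at least $ce^{R(b-y)}$. Also $k'\le\lambda_1$, and
$$\operatorname{err}\le C\delta+Ce^{-(r-R)y}e^{R(b-y)}.\tag{15}$$
By (9), $D_i\Gamma\ge ce^{R(b-y)}$ for $x\le K_0+p_1$ and $C\le y\le b-C$.

Consider an optimal path from a point with $x\le K_0$ and $y\le b-C$. For $t\le1$ it has $x_t\le K_0+p_1$ and $y_t\le y+p_2$. Since $J(z_t)\le J(z)$, the difference $y-y_t$ is also bounded above by a constant. So (11) gives constants $c_2,C_2$ such that
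$$u\ge c_2e^{R(b-y)}\qquad\text{for }x\le K_0,\quad C_2\le y\le b-C_2.\tag{16}$$

*Step 3: comparison.* Let $b/4\le y_0\le b-C$, with $C\ge C_2$ large. Put $A=c_2e^{R(b-y_0)}$ and $\epsilon=e^{-\vartheta b}$, where $0<\vartheta<R/4$ and $\vartheta(1+r/R)<(r-R)/4$. Consider
$$\phi=A\phi_1-\epsilon(J+A).$$
The term $-\epsilon J$ removes the states close to ruin. Indeed, where $\phi>0$ we have $y<y_0$, $e^{-\gamma x}>\epsilon$ and $J<A/\epsilon$. By Proposition 6(c), this forces $s\ge y_0-\vartheta b/R-C$. Two facts follow on $\{\phi>0\}$. First, $\operatorname{err}=o(1)\,\epsilon A$. Second, if $x\le K_0$, then (16) applies and gives $\phi\le A\le u$.

Thus $\phi\le u$ outside $O=\{\phi>0,\ x>K_0\}$. On $O$, we use (14), (13) and $\ell\ge-1$. Since $A$ is at least a large constant,
$$A\,\mathcal A\phi_1+\epsilon\ell\ge\big(\tfrac12c_1A-1\big)e^{-\gamma x}\ge k'+\operatorname{err}.$$
By (3) and (4), along an optimal path and up to its exit from $O$,
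$$\phi(z)\le\int_0^Te^{-qt}(\mathcal I\phi-k'-\operatorname{err})(z_t)\,dt+e^{-qT}\phi(z_T).$$
By (9) and (11), $u$ satisfies the reverse inequality. Lemma 4, applied to $\phi-u$, yields $u\ge\phi$.

At $y=y_0-1$ we have $\psi=1/2$ and $J\le CA$, so $u\ge A(e^{-\gamma x}/2-C\epsilon)$. This proves the claim with $\kappa_1=\vartheta/(2\gamma)$. □

**Corollary 9.** *There are constants $\kappa,N_1>0$ such that, for every $N\ge0$, there is $K\ge1$ with the following property. On $\{x\le2\kappa b,\ b/3\le y\le b+N+2\}$ we have $D_2\Gamma>0$. If in addition $x\ge K$ or $y\le b-N_1$, then $D_1\Gamma\ge c_Ne^{-\gamma x}$.*

*Proof.* Keep only the claims of Company Two with sizes in $[N+C,N+C+1]$, for a large $C$. Proposition 8 then gives $\mathcal I_iu\ge c_Ne^{R(b-y)-\gamma x}$. By (15), $\operatorname{err}$ is negligible in comparison if $\kappa$ is small, and the choice of $\kappa$ does not depend on $N$. Now use (9) and (13). For $y\le b-N_1$, use the constant belonging to $N=0$ and take $N_1$ large. □

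## 6 Optimal Dividend Strategies

We begin with the states in which Company Two is well capitalized.

**Proposition 10.** *Every zero of $\Gamma$ has $x=0$, and every optimal path satisfies $y_t\le B+C$. There is a constant $N_0\ge2$ such that an optimal path with $y_{t-}\ge b+N_0$ has $x_{t'}=0$ for all $t'\ge t$.*

*Proof.* We first show that, for a large constant $C_3$,
$$\Gamma(x,y)>\Gamma(0,y)\qquad\text{for }x>0,\quad b+C_3\le y\le2B.\tag{17}$$
For $x\le1$, (10) and (12) give $\Gamma_x\ge k'(1)-C(\Psi(y)+x)-o(1)$. This is positive on an interval $[0,x_0]$, with $x_0>0$ constant, for all large $C_3$. For $x\ge x_0$, (8) gives $\Gamma(x,y)\ge k(x_0)-o(1)$, whereas $\Gamma(0,y)\le C\Psi(y)+o(1)$. Increasing $C_3$ proves (17).

By Proposition 6(a),(d), any zero of $\Gamma$ has its second coordinate in the range of (17). So it has the form $z^*=(0,y^*)$.

By Proposition 6(b),(d) and Lemma 3(b), we can choose $N_0$ so that an optimal path with $y_{t-}\ge b+N_0$ stays above $b+C_3$ from time $t$ on. Replace it from time $t$ on by $(0,y_{t'}\wedge y^*)$. This never increases $\Gamma$. It strictly decreases $\Gamma$ wherever $x_{t'}>0$ or $y_{t'}>B+C$. By optimality and right-continuity, neither case occurs. □

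**Theorem 11.** *Under A.1 and A.2, as $\delta\to0$ and uniformly in $x\ge0$ and $y\ge b$,*
$$V(x,y)=a_1x+a_2y+\frac{a_1p_1+a_2(p_2-m)}\delta-a_2\Big(\frac1R+\frac1{R_0}\Big)\ln\frac1\delta+O(1).$$
*Every zero of $\Gamma$ has the form $z^*=(0,B+O(1))$. Moreover, $D_2\Gamma(0,y)>0$ for $b+1\le y\le B-C$.*

*Proof.* Let $\hat y=B-C_4$ and $\Theta(v)=e^v-1-v-v^2/2$. For $y<\hat y$, put
$$\phi(y)=\epsilon\Big[e^{-R_0(\hat y-b)}\,\Theta\big(R_0(\hat y-y)\big)+e^{-R(y-b)}-e^{-R(\hat y-b)}\Big],$$
and let $\phi(y)=0$ for $y\ge\hat y$. Then $\phi$ is non-increasing and $\phi\le\epsilon\Psi$. By Proposition 6(c),(d), we can fix $\epsilon>0$, independently of $C_4$, so that $\phi\le J(0,\cdot)$ on $[0,b+N_0]$.

For $b+N_0<y<\hat y$, a direct calculation gives
$$\mathcal A_0\phi=\epsilon\delta e^{R_0C_4}\Big(R_0^2\nu(\hat y-y)+\int\Theta(R_0\alpha)\Pi(d\alpha)\Big)+\epsilon p_1Re^{-R(y-b)}.$$
On the axis $x=0$ we have
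$$\mathcal A\phi=\mathcal A_0\phi-\delta\phi-\int_y^\infty\phi(y-\alpha)\Pi(d\alpha),$$
and the last integral is $o(1)e^{-R(y-b)}$. By (8) and Proposition 6(a), $\ell\ge-\delta(\hat y-y+C_4+C)$. So $\mathcal A\phi+\ell\ge0$ if $C_4$ is large.

Claims leave the axis invariant, and so do optimal paths starting above $b+N_0$. Lemma 4 therefore applies on the axis and gives $J(0,\cdot)\ge\phi$. Hence $y^*\ge B-C_4$. Then (8) and $\ell(z^*)\le0$ give $\eta\ge\delta(a_2B-C)$. Together with Proposition 6(a),(b), this proves the first two assertions.

Next apply (7) with the level $B+C\ge y^*$, at which $J(0,\cdot)$ vanishes. This gives $J(0,y)\le Ce^{-R_0(y-b)}$ for $b\le y\le B$. On the other hand, $J(0,y)\ge\phi(y)\ge ce^{-R_0(y-b)}$ for $y\le B-C_4-1$. As in Step 2 of Proposition 8, these bounds imply $\mathcal I_2u(0,y)\ge ce^{-R_0(y-b)}$. For $b+1\le y\le B-C$ this exceeds $\operatorname{err}$, and (9) completes the proof. □

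Define
$$\Omega=\{(x,y):\ 0\le x<\kappa b,\ \ y>b/2\}.$$
By Lemma 1, the next theorem describes every optimal strategy between any two claims.

**Theorem 12.** *Assume A.1 and A.2. For every sufficiently large $N$ there is $K\ge1$ such that the following holds for all small $\delta$. On an optimal path, no dividend takes the surplus out of $\Omega$, and whenever $z_t\in\Omega$:*

*(a) Company Two pays at $t$ only if $|y_t-B|\le N$.*

*(b) Company One does not pay at $t$ if $y_t\le b-N$, and it has $x_t=0$ if $y_t\ge b+N$.*

*(c) If Company One pays at $t$, then $x_t\le K$.*

*Moreover:*

*(d) There is a strictly increasing function $\beta:(K,\kappa b)\to(b-N,b+N]$ with the following property. On every optimal path from $(x',\beta(x))$, Company One pays a lump sum at time zero if $K<x'<x$, and does not pay at time zero if $x<x'<\kappa b$.*

*Proof.* Take $N$ larger than $N_0$, $N_1$ and the constants in Propositions 8 and 10 and Theorem 11. Take $K$ from Corollary 9.

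If $z\in\Omega$, $z'\le z$ and $y'\le b/2$, then $J(z')\ge J(x,b/2)>J(z)$ by Proposition 8. So no optimal lump sum leaves $\Omega$. Parts (a)–(c) follow from Lemma 3(c), Corollary 9, Proposition 10 and Theorem 11. By (a), continuous payments cannot leave $\Omega$ either.

For (d), we use (a)–(c) and the following consequence of Corollary 9:
$$\Gamma(\cdot,y)\text{ has no local minimum in }(K,\kappa b)\text{ for }|y-b|\le N.\tag{18}$$
For $K<x<\kappa b$, let
$$\beta(x)=\min\{y\ge b-N:\ J(x,y)=J(K,y)\}.$$
Propositions 8 and 10 give $b-N<\beta(x)\le b+N$. Write $\beta=\beta(x)$. We claim that
$$J(x',\beta)<J(K,\beta)\qquad\text{for }x<x'<\kappa b.\tag{19}$$

Suppose that equality holds for some such $x'$. Take an optimal path from $(K,\beta)$, and let $(\xi,\beta)$ be its position at time zero. By Lemma 3(b), $J(\cdot,\beta)$ is constant on $[\xi,x']$, so the same path is optimal from $(x',\beta)$. Postponing part of its initial lump sum for a short time cannot lower its cost. Hence $\Gamma(\cdot,\beta)\ge\Gamma(\xi,\beta)$ on $[\xi,x']$. By (18), it follows that $\Gamma(x,\beta)>\Gamma(\xi,\beta)$.

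Now start from $(x,\beta-p_2h)$, with $h>0$ small. An optimal path pays nothing before time $h$. Indeed, by (c), a first payment at a level $y<\beta$ would give $J(x,y)=J(K,y)$. Its cost is therefore
$$h\,\Gamma(x,\beta)+e^{-qh}J(\xi,\beta)+o(h).$$
Paying down to $\xi$ at once, and keeping Company One there until time $h$, costs
$$h\,\Gamma(\xi,\beta)+e^{-qh}J(\xi,\beta)+o(h).$$
This is smaller, which is a contradiction. So (19) holds.

The function $\beta$ is non-decreasing because $J$ is monotone, and it is strictly increasing by (19). If $x'>x$, a payment at time zero would contradict (c) and (19). If $K<x'<x$, an optimal path from $(x',\beta)$ is also optimal from $(x,\beta)$, where it pays at time zero. By (c), it has $x_0\le K$. □

**Remark 13.** Start from $(0,b-N-p_2T)$, where $T$ is a sufficiently small positive multiple of $b$. If no claim arrives, Company One accumulates at least $p_1T$. Then, no later than time $T+2N/p_2$, it pays a lump sum of at least $p_1T-K$. Such states are reached from $z^*$ by one claim. So every optimal strategy from $z^*$ pays, with positive probability, lump sums of order $\ln(1/\delta)$ strictly between claims.

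**Remark 14.** Let $T$ be the time at which an optimally controlled surplus $Z=(X,Y)$, started at $z^*$, leaves $\Omega$ or is ruined. Then $Ee^{-\delta T}\le C/\ln(1/\delta)$.

To see this, note that by optimality
$$0=J(z^*)=E\int_0^Te^{-\delta t}\ell(Z_t)\,dt+E\big[e^{-\delta T}J(Z_T);\,T<\bar\tau\big].$$
By (a), before time $T$ the process $Y$ dominates $Y^0$ reflected downwards at $B-N$. By Lundberg's inequality, the mean distance of the reflected process from its barrier is at most $1/R_0$. So (8) and Proposition 6(a) give
$$E\int_0^Te^{-\delta t}k(X_t)\,dt+\frac c\delta E\big[e^{-\delta T};\,T=\bar\tau\big]+E\big[e^{-\delta T}J(Z_T);\,T<\bar\tau\big]\le C.$$
An exit at $x=\kappa b$ is preceded by a time of at least $cb$ with $X\ge1$. At an exit with $y\le b/2$ we have $J\ge cb$. The bound follows.

## 7 Curve Strategies

We use only the following properties of the curve strategies defined in [1, Section 7]. There is a vertex $\bar z=(\bar x,\bar y)$. From any $z\ge\bar z$, the path jumps to $\bar z$ and stays there. For $y\le\bar y$, Company One uses a continuous barrier $x=G(y)$, with $G(y)-(p_1/p_2)y$ non-increasing. From a point with $x>\bar x$ and $y<\bar y$, the path is
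$$y_t=y+p_2t,\qquad x_t=\min\{x+p_1t,\,G(y_t)\},$$
until $y_t$ reaches $\bar y$.

**Theorem 15.** *Assume A.1 and A.2. There are $c_0,\delta_0>0$ such that, for $\delta<\delta_0$, the value function $V^{\rm curve}$ of every curve strategy satisfies*
$$\sup_{z\in\mathbf R_+^2}\big(V(z)-V^{\rm curve}(z)\big)\ge c_0 .$$

*Proof.* By Lemma 1, it suffices to find a starting point whose path has excess at least a constant. Fix a large $N$ and the corresponding $K\ge1$. Put $y_0=b-N-1$. We first dispose of three cases.

(i) The excess at $\bar z\vee z^*$ is $\Gamma(\bar z)/q$. If $\bar x\ge K$ or $\bar y\le b+N+1$, this is at least a constant, by (8) or by Proposition 6(d). So assume that $\bar x<K$ and $\bar y>b+N+1$.

(ii) Suppose that $G(y)\le K$ for some $y\in[y_0,y_0+1]$. The excess at $(K+1,y)$ is then at least $J(K,y)-J(K+1,y)$. This is bounded below by Proposition 8.

(iii) Suppose that $G>K$ on $[b+N-1,b+N]$. The path from $(K,b+N-1)$ then has $x_t\ge1$ for $t\le1/p_2$. By (8), its cost is at least a constant independent of $N$. By Proposition 6(b), the optimal cost is less than half of this if $N$ was chosen large enough.

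In the remaining case, there is a first time $T$ with $G(y_0+p_2T)=K$, and $1/p_2<T\le(2N+1)/p_2$. The paths from $(K+1,y_0)$ and $(K+2,y_0)$ have $x_t\ge K$ up to time $T$, and they coincide afterwards. We show that $T$ is either too late for the first path or too early for the second.

All states used below lie in a box of bounded size around $(0,b)$. On this box, $\Gamma$ is bounded and Lipschitz uniformly in $\delta$, by Lemma 7. It is decreasing in $x$ for $x\ge K$, by Corollary 9. Let $0<h\le1/P$, and put
$$\Gamma_i=\Gamma(K+i+p_1T,\,y_T)\quad(i=1,2),\qquad\Gamma_0=\min_{T\le t\le T+h}\Gamma(z_t).$$
Let the minimum be attained at $t'$. Corollary 9 gives $\Gamma_1-\Gamma_2\ge c$.

Modify the first path as follows. Pay nothing before $T-h$, keep Company One at the level $x_{t'}\le K+1$ during $[T-h,t']$, and then follow the original path. Before $T-h$ this does not increase $\Gamma$. On $[T-h,t']$ the new values of $\Gamma$ are at most $\Gamma_0+Ch$. The old values were at least $\Gamma_1-Ch$ on $[T-h,T]$ and at least $\Gamma_0$ on $[T,t']$. So the saving is at least
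$$e^{-qT}h(\Gamma_1-\Gamma_0)-Ch^2 .$$

Modify the second path by paying nothing before $T+h$ and then returning to the original path. Before $T$ this does not increase $\Gamma$, so the saving is at least
$$e^{-qT}h(\Gamma_0-\Gamma_2)-Ch^2 .$$

The two excesses add up to at least $ch-Ch^2$. Taking $h$ to be a small constant completes the proof. □

## 8 Exponential Claim Sizes

In this section, $F^1$ and $F^2$ are exponential with arbitrary rates $\mu$ and $\mu_2$. We show that $K$ can be replaced by $0$ in Theorem 12. The idea is to use $e^{-\mu x}$ as a coordinate. In this coordinate the running cost $\Gamma$ turns out to be strictly concave, which rules out partial payments.

Let $\mathcal D=\partial_x^2+\mu\partial_x$. Inequalities for $\mathcal D$ are meant in the sense of distributions on each horizontal half-line $x>0$. Thus $\mathcal Df\le0$ says that $f$ is concave in $e^{-\mu x}$. Put
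$$z^h=\big(x-\mu^{-1}\ln(1+h),\,y\big),\qquad\overline{\mathcal D}f(z)=\limsup_{h\to0}\frac{\mu^2}{h^2}\big(f(z^h)+f(z^{-h})-2f(z)\big).$$
For continuous $f$ and $g$, Schwarz's theorem on symmetric second derivatives shows that $\mathcal Df\le g$ on an open interval if and only if $\overline{\mathcal D}f\le g$ at each of its points.

We perturb paths in the following way. Let $\theta$ be a bounded Lipschitz function, put $\theta_t=\theta(L_t^1)$, and suppose that $x_t$ is bounded away from zero where $\theta_t\ne0$. Then, for small $|h|$,
$$(z_t)^{h\theta_t}\ \text{ is a path from }z^{h\theta(0)}.\tag{20}$$
Indeed, the perturbation of $x_t$ is small, and it is a $1$-Lipschitz function of $L_t^1$.

**Lemma 16.** *Let $f(z)=\min\int_0^\infty e^{-qt}H(z_t)\,dt$, where $H$ is continuous with linear growth. Suppose that $\mathcal DH\le g$ for a bounded continuous $g$. For $x>0$, take a minimizing path from $z$ and put $\theta_t=(1-2L^1_t/x)^+$. Then*
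$$\overline{\mathcal D}f(z)\le\int_0^\infty e^{-qt}\,\theta_t^2\,g(z_t)\,dt.$$

*Proof.* We have $x_t\ge x/2$ where $\theta_t>0$. Bound $f(z^{\pm h})$ by the costs of the paths (20), and use dominated convergence. □

**Proposition 17.** *For every fixed $K_1$ and every fixed large $N$, we have $\mathcal D\Gamma\le-c$ on $\{0<x<K_1,\ |y-b|\le N\}$.*

*Proof. Step 1: an inequality for $\mathcal D\Gamma$.* Let $\mathcal Pf(z)=\lambda_2\int_0^yf(x,y-\alpha)\,dF^2(\alpha)$. For a bounded continuous $f$ that is non-increasing in $x$, we have
$$\mathcal If=\lambda_1\int_0^xf(x-\alpha,y)\,dF^1(\alpha)+\lambda_1e^{-\mu x}\int_0^yf(0,y-\alpha)\,dF^1(\alpha)+\mathcal Pf+\lambda_2I,$$
where $I=e^{-\mu_2y}\int_0^xf(x-\alpha,0)\,dF^2(\alpha)$. The operator $\mathcal D$ maps the first term to $\lambda_1\mu f_x$ and annihilates the second. Since $I_x=\mu_2(e^{-\mu_2y}f(x,0)-I)$, we have $I_{xx}\le-\mu_2I_x$. Hence $\mathcal DI\le C|I_x|$.

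In $\ell$, the operator $\mathcal D$ annihilates $k$ and the ruin terms belonging to claims of Company One. The function $v=V_1^0$ is $C^1$ and is affine above its optimal barrier. Below the barrier it solves $p_1v''+(p_1\mu-\lambda_1-\delta)v'-\mu\delta v=0$, see [11, 17]. So $v''\ge-\mu v'$, and it follows that $\mathcal D\ell\le\operatorname{err}$.

By Proposition 6(c) and $\Phi(x,y-\alpha)\le Ce^{R\alpha}\Phi(x,y)$, we obtain
$$\mathcal D\Gamma\le-\lambda_1\mu u_1+\mathcal P\mathcal DJ+S,\qquad S=C\big(\delta+e^{-(r-R)y}\,\Phi\big).\tag{21}$$

We also need to know that $\mathcal DJ$ is bounded above for fixed $\delta$. Put $f^{(0)}=0$ and
$$f^{(n+1)}(z)=\min\int_0^\infty e^{-qt}(\mathcal If^{(n)}+\ell)(z_t)\,dt.$$
These functions are uniformly bounded and non-increasing, and they converge uniformly to $J$ by contraction. They are continuous, because a path from $z$ yields the nearby path $(z_t+z'-z)^+$ from $z'$. By the calculation above and Lemma 16, a bound $\mathcal Df^{(n)}\le M$ with $M\ge0$ implies $\mathcal Df^{(n+1)}\le(\lambda_2M+C_\delta)/q$, where $C_\delta$ does not depend on $n$. Hence $\mathcal DJ\le C_\delta/\lambda_1$.

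*Step 2: approximate concavity.* Put $\hat J=J+1$. For an optimal path from $z$, write
$$Qf(z)=\int_0^\infty e^{-qt}\,\mathcal Pf(z_t)\,dt.$$
By monotonicity of $J$, (8) and $J\le C/\delta$,
$$\Gamma+q-\mathcal P\hat J\ge\lambda_1F^1(s)J+c\,\bar\Pi(s)/\delta+\lambda_1-o(1)\ge c\hat J\ge c\,\mathcal P\hat J .$$
Integrating along the path gives $Q\hat J\le\hat J/(1+c)$. Proposition 6(c), Lemma 3(b) and $r<\mu_2$ give $Q(\hat J^{r/R})\le C\hat J^{r/R}$. By Hölder's inequality, there is a constant $\sigma>1$, close to $1$, such that $W=\hat J^\sigma$ satisfies
$$QW\le(1-c)W,\qquad\mathcal PW\le CW.$$
Moreover, $S\le o(1)W$. For $y\ge b/2$ this follows from the factor $e^{-(r-R)y}$, and for $y<b/2$ from $\Phi\ge b/2$.

Let $M$ be the smallest non-negative number with $\mathcal DJ\le MW$. It is finite by Step 1. By (21), Lemma 16 and Lemma 3(b), we have $M\le(1-c)M+o(1)$. So $M=o(1)$, and
$$\mathcal DJ\le o(1)W,\qquad\mathcal D\Gamma\le-\lambda_1\mu u_1+o(1)W.\tag{22}$$

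*Step 3: strict concavity.* Put $y_1=b-N-p_2-2$. By Proposition 8 and (22), we have $\mathcal D\Gamma\le o(1)W-g$ for a bounded continuous $g\ge0$ with
$$g\ge c\quad\text{on }[0,K_1+p_1]\times[y_1,\,y_1+1+p_2].$$
By Theorem 12, an optimal path from $(0,K_1)\times[y_1,y_1+1]$ pays nothing for $t\le1$. Lemma 16 therefore gives $\mathcal DJ\le-c$ on this smaller box.

From a point with $x<K_1$ and $|y-b|\le N$, a claim of Company Two lands in that box with probability bounded away from zero. So (21) and (22) give $\mathcal D\Gamma\le-c+o(1)$ there. □

Define the threshold
$$\zeta(y)=\sup\{x\ge0:\ V(x,y)=a_1x+V(0,y)\}\in[0,\infty].$$

**Theorem 18.** *Assume A.1, let both claim size distributions be exponential, and let $N$ be large and $\delta$ small. Then Theorem 12 holds with $K=0$. At every $(x,y)\in\Omega$ and under every optimal strategy, Company One*

- *pays out its entire surplus at once if $0<x<\zeta(y)$;*
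- *pays nothing if $x>\zeta(y)$.*

*The threshold equals $0$ for $b/2<y\le b-N$ and $\infty$ for $y\ge b+N$. In between, it takes every value in $(0,\kappa b)$.*

*Proof.* Let $K$ be the constant of Theorem 12, and put $K_1=K+2Np_1/p_2+1$. Suppose that Company One pays at $t$ on an optimal path, with $z_t\in\Omega$ and $x_t>0$. By Theorem 12, $x_t\le K$ and $|y_t-b|<N$. Company Two pays nothing until it reaches $b+N$, and by then Company One has paid out everything. Take
$$\theta(l)=\Big(\min\big\{l-L^1_{t-},\ L^1_t+x_t/2-l\big\}\Big)^+.$$
Then $\theta(0)=0$, and $\theta_{t'}>0$ on an interval immediately after $t$. Wherever $\theta_{t'}>0$, we have $x_t/2\le x_{t'}<K_1$ and $|y_{t'}-b|\le N$.

By (20), both $(z_{t'})^{h\theta_{t'}}$ and $(z_{t'})^{-h\theta_{t'}}$ are paths from the same initial point when $h>0$ is small. By Proposition 17, their average cost is strictly below the cost of the optimal path. This contradiction proves Theorem 12(c) with $K=0$.

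Proposition 17 and Corollary 9 show that (18) also holds with $K=0$. So the proof of Theorem 12(d) applies unchanged, and (19) gives $\zeta(\beta(x))=x$ for $0<x<\kappa b$. The values of $\zeta$ for $y\le b-N$ and $y\ge b+N$ follow from Propositions 8 and 10.

Finally, let $(x,y)\in\Omega$. If $0<x<\zeta(y)$, an optimal path from $(x,y)$ is also optimal from a point slightly to the right. From that point it pays at time zero, so $x_0=0$. If $x>\zeta(y)$, then $y<b+N$, so Company Two does not pay. A payment by Company One would then give $J(x,y)=J(0,y)$, contrary to the definition of $\zeta$. □
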